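\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{Melting of the Optimal Kernel Density Estimator\\ in Large Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian data in dimension $d$ and $n=e^{\alpha d}$ samples, Biroli and M\'ezard found that the kernel density estimator with the Kullback--Leibler optimal bandwidth is in a glass phase, however large $\alpha$ is. In fixed dimension, a well tuned estimator is asymptotically normal. We determine how many samples it takes to pass from one behaviour to the other. For the Gaussian kernel and a class of smooth densities, with no independence or convexity assumed, we follow the optimal estimator through the range $(\log n)/d\to\infty$. Condensation disappears at once. The law of large numbers returns in the window $n=(cd)^{d/8}$, where we find the limit law of the ratio of the estimator to its mean. The risk vanishes beyond $n=(cd)^{d/4}$. The central limit theorem returns much later: for $n=e^{\beta d^2}$ the fluctuations are stable with an explicit index $m(\beta)$, and they become Gaussian at a sharp threshold $\beta_c$. For Gaussian data $\beta_c=0.01423\ldots$, independently of the covariance. We also obtain the minimal risk with its exact constant. When $d\ll\log n\ll d^2$, the price of asymptotic normality is exactly a factor $4$ in the risk.
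\end{abstract}

\section{Introduction}

Let $\cD=\{y_1,\dots,y_n\}$ be independent samples from a density $\rho$ on $\mathbb R^d$. The Gaussian kernel estimator of $\rho$ and its Kullback--Leibler (KL) risk are
\begin{equation}
\hat\rho_h(x)=\frac1n\sum_{i=1}^n\frac{e^{-|x-y_i|^2/2h^2}}{(2\pi h^2)^{d/2}},
\qquad R(h)=\E_{\cD}\,D_{KL}(\rho\,\|\,\hat\rho_h).
\label{def}
\end{equation}
The classical theory fixes $d$ and lets $n\to\infty$. Provided that $h\to0$ and $nh^d\to\infty$, the value $\hat\rho_h(x)$ is then close to its mean and obeys a central limit theorem (CLT) \cite{Scott}.

Biroli and M\'ezard \cite{BM} considered the limit $d\to\infty$ with $\alpha=(\log n)/d$ fixed, in which $\hat\rho_h(x)$ is the partition function of a random energy model (REM) \cite{Derrida}. Below a critical bandwidth this model is a glass: a few data points carry the sum, and its typical value is exponentially smaller than its mean. For Gaussian data they showed that the minimiser of the KL divergence lies in the glass phase for \emph{every} $\alpha$. Increasing $\alpha$ therefore never leads back to the classical picture. This raises the question studied here: \emph{how many samples does it take for the optimally tuned estimator to melt?}

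The answer is not contained in the limit of $R(h)/d$. We shall see that the relevant features of the optimal bandwidth are fixed by terms of the risk that are of order one in one regime, and exponentially small in $d$ in another. Our work consists in computing these terms and controlling the true minimiser of $R$.

Other studies of kernel estimators through the REM \cite{ZP,MG} keep $\log n$ proportional to $d$. McDonald \cite{McD} gives $L^p$ risk bounds in growing dimension, with consistency when $\log n\gg d\log d$, but does not study the KL risk or limit laws. Daudel et al.\ \cite{DBSD} analyse the expected logarithm of an importance sampling average when $\log n=o(d)$. In fixed dimension, Hall \cite{Hall} showed that the KL risk is strongly affected by the tails of $\rho$, an effect that reappears in our formula for $\beta_c$. To our knowledge the passage of the optimal estimator from the glassy to the classical regime has not been described before.

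Several ideas in the proofs are borrowed. The stable and Gaussian phases of sums of random exponentials, and their behaviour at the critical point, are due to \cite{BKL,BBM,CM}. The use of the size-biased weight to decide whether an average is close to its mean is as in \cite{CD}. Our exponent $I(a)$ has the form of the soft covering exponent \cite{Hayashi,PTM,Yassaee}, which is known for a fixed memoryless channel and for the divergence with its arguments in the opposite order.

\section{A high-level overview: Melting in stages}

\subsection{A simple example: standard Normal data}

Take $\rho=\mathcal N(0,\mathrm{Id})$. Let $h^*$ minimise $R$, let $X\sim\rho$ be a test point, and put $Z^*=\hat\rho_{h^*}(X)/\E_\cD\hat\rho_{h^*}(X)$. The first line of the following table is the regime of \cite{BM}. The other lines are proved here.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
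\hline
Sample size & $Z^*$ & Fluctuations at fixed $x$\\
\hline
$\log n=\alpha d$ & exponentially small in $d$ & stable, index $<1$\\
$1\ll n^{8/d}\ll d$ & $\exp(-(\tfrac14+o(1))\,d\,n^{-8/d})$ & stable, index $1$\\
$n=(cd)^{d/8}$ & random, in $(0,1)$ & stable, index $1$\\
$n^{8/d}\gg d$, \ $\log n\ll d^2$ & $1+o(1)$ & stable, index $1$\\
$\log n=\beta d^2$, \ $0<\beta<\beta_c$ & $1+o(1)$ & stable, index $m(\beta)\in(1,2)$\\
$\log n=\beta d^2$, \ $\beta>\beta_c$ & $1+o(1)$ & Gaussian\\
\hline
\end{tabular}
\end{center}

For $d\ll\log n\ll d^2$ the minimal risk is asymptotic to $\frac14 d\,n^{-4/d}$. Hence there is a long range of sample sizes, from about $d^{d/4}$ to $e^{\beta_cd^2}$, in which the optimal estimator is consistent and is not asymptotically normal.

\subsection{The mechanism}

Here is a heuristic account of the two new scales. The risk is the sum of a bias $B\approx dh^4/4$ and of the Jensen gap $J=-\E\log(\hat\rho_h/\E_\cD\hat\rho_h)$. The glass transition occurs near $h_0=n^{-1/d}$, and it is rounded over a window of width $d^{-1/2}$ in $\log h$.

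Across this window $J$ changes by an amount of order one, and $B$ by an amount of order $\sqrt d\,h_0^4$. If the latter is large, the bias pushes the optimum out of the window on the glassy side. If it is small, the optimum leaves on the other side. This gives the scale $d^{d/8}$.

Gaussian fluctuations require $h/h_0$ to be at least $\sqrt2$. At such a bandwidth $J$ is exponentially small in $d$. The optimum goes that far only when the bias is exponentially small too, that is when $n^{-4/d}=e^{-cd}$. This gives the scale $e^{\beta d^2}$.

\section{General setup}

All limits are taken as $d\to\infty$, with $\rho$ and $n$ depending on $d$. We assume throughout that
\[
(\log n)/d\to\infty .
\]
The risk in (\ref{def}) is continuous in $h$ and diverges at $0$ and $\infty$. We denote by $h^*$ any minimiser and put $R^*=R(h^*)$. The test point $X\sim\rho$ is independent of $\cD$. The standard normal density and distribution function are $\phi$ and $\Phi$.

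\subsection{Class of densities}

We assume throughout that $\rho=e^{-V}$ with $V\in C^3(\mathbb R^d)$, and that for some $L\ge1$ independent of $d$:
\begin{itemize}
\item[(A1)] $\|\nabla^2V(x)\|_{op}\le L$ for all $x$;
\item[(A2)] $\sum_{j,k}|\partial_{ijk}V(x)|\le L$ for all $x$ and $i$;
\item[(A3)] the logarithmic Sobolev inequality $\mathrm{Ent}_\rho(f^2)\le2L\,\E|\nabla f(X)|^2$ holds.
\end{itemize}
The class contains the Gaussians whose covariance has its spectrum in $[1/L,L]$. It contains the powers $(e^{-v})^{\otimes d}$, where $v$ is a bounded perturbation of a uniformly convex function and $v'',v'''$ are bounded; the factors may be multimodal. It also contains uniformly convex lattice models of bounded degree whose potentials have bounded second and third derivatives. See \cite{BGL} for (A3) in these cases.

\subsection{Definitions: critical bandwidth and melting parameter}

Let $S=\E V(X)$ be the entropy of $\rho$, and set
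\begin{equation}
\sigma=\sqrt{d/2},\qquad \xi_d=\frac{V(X)-S}{\sigma},\qquad b=\frac1d\,\E\Big(\frac{\Delta\rho}{\rho}(X)\Big)^2 .
\end{equation}
The critical bandwidth and the melting parameter are
\begin{equation}
h_0=\frac{e^{S/d}}{\sqrt{2\pi e}}\;n^{-1/d},\qquad \theta=b\,\sqrt{d/8}\;h_0^4 .
\end{equation}
We show below that $S=O(d)$, that $b\asymp1$, and that $\xi_d$ has bounded exponential moments. In particular $\theta\asymp\sqrt d\,n^{-4/d}$. A deterministic sequence of points $x=x_d$ is called \emph{typical} if $V(x)-S=o(d)$. The point $X$ satisfies $|V(X)-S|\le d^{3/4}$ with probability tending to one.

\subsection{Definition: the index $m(\beta)$}

When $\log n$ is of order $d^2$ or more, rare test points matter. There, and only there, we need the existence of a free energy:
\begin{itemize}
\item[(A4)] $\Lambda_d(s)=\frac1d\log\E e^{s(V(X)-S)}$ converges on $(0,1)$ to a finite differentiable function $\Lambda$.
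\end{itemize}
For Gaussians and for the powers above, $\Lambda_d$ does not depend on $d$ and (A4) holds. Put
\begin{equation}
\Gamma(s)=\Lambda(s)+\frac{s-\log(1+s)}2,\qquad I(a)=\sup_{0<s<1}\,[\,sa-\Gamma(s)\,].
\end{equation}
The function $I$ is a continuous increasing bijection of $[0,\infty)$; see Section \ref{sec:exp}. We define $m(\beta)\ge1$ and $\beta_c>0$ by
\begin{equation}
I\big(\tfrac12\log m(\beta)\big)=4\beta,\qquad \beta_c=\tfrac14 I\big(\tfrac12\log2\big).
\end{equation}
Thus $m(0)=1$ and $m(\beta_c)=2$. We set $m(\infty)=\infty$. Statements about $\beta=0$ use only the value $m(0)=1$ and do not require (A4).

\section{Results}

\subsection{Optimal bandwidth and minimal risk}

\begin{theorem}\label{thm:risk}
Let $(\log n)/d^2\to\beta\in[0,\infty]$, and assume (A4) if $\beta>0$. Then $(h^*/h_0)^2\to m(\beta)$. If $\beta<\infty$, then
\begin{equation}
R^*=(1+o(1))\;\frac b8\;m(\beta)^2\,d\,h_0^4 .
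\end{equation}
Moreover, without (A4) or the existence of $\beta$, one has $R^*\to0$ if and only if $n^{4/d}/d\to\infty$.
\end{theorem}

\subsection{Law of large numbers transition}

\begin{theorem}\label{thm:lln}
Let $Z^*=\hat\rho_{h^*}(X)/\E_\cD\hat\rho_{h^*}(X)$. The following limits hold in probability.
\begin{itemize}
\item[(i)] If $\theta\to\infty$, then $\theta^{-2}\log Z^*\to-1/2$.
\item[(ii)] If $\theta\to\theta_\infty\in(0,\infty)$ and $\xi_d$ converges in law to $\xi$, then $Z^*-\Phi(u_*-\xi_d)\to0$, where $u_*$ is the unique solution of
\begin{equation}
\E\,\frac{\phi(u_*-\xi)}{\Phi(u_*-\xi)}=\theta_\infty .
\label{ustar}
\end{equation}
\item[(iii)] If $\theta\to0$, then $Z^*\to1$.
\end{itemize}
In particular, $Z^*\to1$ if and only if $n^{8/d}/d\to\infty$.
\end{theorem}

In case (ii) the estimator recovers a fraction of its mean that lies strictly between $0$ and $1$. In the limit this fraction does not depend on the data. It depends on the test point only through $\rho(X)$.

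\subsection{Central limit theorem transition}

By an $m$-stable law we mean an infinitely divisible law with no Gaussian part and with L\'evy measure $mv^{-m-1}dv$ on $(0,\infty)$.

\begin{theorem}\label{thm:clt}
Under the hypotheses of Theorem \ref{thm:risk}, let $x$ be typical.
\begin{itemize}
\item[(i)] If $0\le\beta<\beta_c$, then $\hat\rho_{h^*}(x)$, suitably centred and scaled, converges in law to an $m(\beta)$-stable law. No centring and scaling gives a nondegenerate Gaussian limit.
\item[(ii)] If $\beta_c<\beta\le\infty$, then $(\hat\rho_{h^*}(x)-\E_\cD\hat\rho_{h^*}(x))/\sqrt{\Var_\cD\hat\rho_{h^*}(x)}$ converges in law to $\mathcal N(0,1)$.
\end{itemize}
\end{theorem}

We make no claim at $\beta=\beta_c$. Below $\beta_c$, the CLT cannot be restored by a small change of bandwidth.

\begin{corollary}\label{cor:price}
In case (i) of Theorem \ref{thm:clt}, let $h$ be any sequence of bandwidths for which $\hat\rho_h(x)$, centred and scaled, has a nondegenerate Gaussian limit. Then $\liminf R(h)/R^*\ge4/m(\beta)^2$, and this constant is best possible. For $d\ll\log n\ll d^2$ it equals $4$.
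\end{corollary}

Condensation, on the other hand, does not survive beyond the exponential regime. This is so even in case (i) of Theorem \ref{thm:lln}, where $Z^*\to0$.

\begin{corollary}\label{cor:cond}
The largest term of the sum defining $\hat\rho_{h^*}(X)$, divided by the sum, tends to zero in probability.
\end{corollary}

Two comments are in order. First, the line $h_{CLT}$ of \cite{BM} is defined by comparing the variance with the squared mean. In our regime this corresponds to $(h/h_0)^2=e/2$. As in the REM \cite{BKL}, convergence to a Gaussian law starts later, at $(h/h_0)^2=2$.

Second, $\beta_c$ varies little with $\rho$. Since $\Lambda\ge0$, one always has $\beta_c\le\frac14(\log2-\frac12)<0.049$. A log-concave density $f$ on $\mathbb R^d$ satisfies $\Var_f(\log f)\le d$ \cite{FMW}. If $\rho$ is log-concave, taking $f\propto\rho^{1-s}$ gives $\Lambda_d''(s)\le(1-s)^{-2}$. Then (A4) holds along subsequences, $\Lambda(s)\le-s-\log(1-s)$, and the choice $s=1/5$ gives $\beta_c>0.009$.

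\section{A detailed example: Gaussian data}

\begin{proposition}\label{prop:gauss}
Let $\rho=\mathcal N(0,\Sigma)$, with the spectrum of $\Sigma$ in $[1/L,L]$. Then $h_0=(\det\Sigma)^{1/(2d)}n^{-1/d}$, $b=\frac2d\Tr\Sigma^{-2}$, and $\xi$ is standard normal. The index $m=m(\beta)$ is determined by
\begin{equation}
8\beta=q-1-\log\frac{1+q}2,\qquad q=\sqrt{1+(\log m)^2}.
\label{mgauss}
\end{equation}
In particular $\beta_c=0.01423\ldots$ for every such $\Sigma$.
\end{proposition}

For instance, at $\theta_\infty=\int\phi^2/\Phi$ one has $u_*=0$, and $Z^*$ is asymptotically uniform on $[0,1]$.

The parameter $\theta$ has a simple meaning in terms of \cite{BM}. At the optimum, their equations give the stable index $1-\frac1d\Tr(1+\hat l\Sigma)^{-2}$, where $\hat l\sim h_0^{-2}$ for large $\alpha$. Its distance from $1$ is thus about $\theta/\sigma$. The law of large numbers starts to return when this distance falls to the order of $d^{-1/2}$.

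Our estimates also apply to the usual rule of thumb \cite{Scott}, which melts later than the optimal bandwidth.

\begin{proposition}\label{prop:scott}
Let $\Sigma=\mathrm{Id}$ and $h=n^{-1/(d+4)}$. Then $\hat\rho_h(X)/\E_\cD\hat\rho_h(X)\to1$ in probability if and only if $(\log n)/d^{3/2}\to\infty$. If $(\log n)/d^2\to\beta$, the CLT at typical points holds for $\beta>\frac18\log2$ and fails for $\beta<\frac18\log 2$.
\end{proposition}

\section{Proofs}

\subsection{Notation and preliminary estimates}

The constants $c,C>0$ do not depend on $d$, and $d$ is always taken large enough. We may assume $\E X=0$. We write
\[
t=h^2,\qquad a=\log(h/h_0),\qquad \rho_t=\E_\cD\hat\rho_h=e^{-V_t},\qquad \omega(x)=1+|\nabla V(x)|^2/d .
\]
Let $Z=\hat\rho_h(X)/\rho_t(X)=\sum_iW_i$, where $W_i$ is the contribution of $y_i$. Conditioning on $X=x$ is denoted by $\E_x$ and $\PP_x$. Then $\E_xZ=1$, and
\begin{equation}
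R=B(t)+J,\qquad B(t)=D_{KL}(\rho\,\|\,\rho_t)\ge0,\qquad J=-\E\log Z\ge0 .
\end{equation}

\subsubsection{The test point}
Assumption (A3) implies the Poincar\'e inequality $\Var f\le L\,\E|\nabla f|^2$, and the bound $\E e^{\lambda(f-\E f)}\le e^{L\lambda^2/2}$ for $1$-Lipschitz $f$ \cite{BGL}. Thus $\E|X|^2\le Ld$ and $S\le\frac d2\log(2\pi eL)$. Inserting $V(x+z)\le V(x)+z\cdot\nabla V(x)+L|z|^2/2$ into $\int e^{-V}=1$ gives
\[
V(x)\ge\frac{|\nabla V(x)|^2}{2L}+\frac d2\log\frac{2\pi}L .
\]
Hence
\begin{equation}
V\ge-Cd,\qquad |S|\le Cd,\qquad \omega\le C+2L(V-S)/d .
\label{basic}
\end{equation}
It also follows that $f=(V-\frac d2\log\frac{2\pi}L+1)^{1/2}$ is $\sqrt{L/2}$-Lipschitz, with $\E f^2\le Cd$. With $\bar f=f-\E f$ we have $V-S=2(\E f)\bar f+\bar f^2-\E\bar f^2$. Gaussian concentration of $\bar f$ and Cauchy--Schwarz give, for some $s_0>0$,
\begin{equation}
\E e^{s(V(X)-S)}\le Ce^{Cs^2d}\qquad(|s|\le s_0).
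\label{mgf}
\end{equation}
So $\xi_d$ has bounded exponential moments and $\omega(X)$ has bounded moments. Each $\partial_iV$ is centred and $L$-Lipschitz, so $\E\|\nabla V(X)\|_4^4\le Cd$.

\subsubsection{The size-biased weight}
Let $Q_{x}=Q_{x,t}$ be the law of a point $Y$ with density proportional to $\rho(y)e^{-|x-y|^2/2t}$, and let $\av\cdot$ be its expectation. Put $U=(Y-x)/\sqrt t$ and $T=|U|^2/2$. By the definition of $h_0$, the weight $W$ that a data point placed at $Y$ would receive satisfies
\begin{equation}
\log W=-(T-d/2)+V_t(x)-S-da,\qquad n\,\E_x[W_1f(W_1)]=\av{f(W)} .
\label{W}
\end{equation}
We set $\mu(x)=\av{\log W}$ and $k(s)=\log\av{e^{s(T-\av T)}}$, so that $\log W=\mu-(T-\av T)$.

\begin{lemma}\label{lem:post}
For $t\le1/(4L)$ and all $x$,
\begin{gather}
\av{|U|^2}\le Cd\omega,\qquad |V_t-V|\le Ctd\omega,\label{p1}\\
\nabla V_t=\av{\nabla V(Y)},\qquad \|\nabla^2V_t-\av{\nabla^2V(Y)}\|_{op}\le2L^2t,\label{p2}\\
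k''(s)=\sigma^2\big(1+O(|s|+\sqrt t\,\omega)\big)\qquad(|s|\le1/2),\label{p3}\\
\log\av{W^s}=s(V(x)-S)+\tfrac d2\big(s-\log(1+s)\big)-sda+O(td\omega)\qquad(0\le s\le2).\label{p4}
\end{gather}
\end{lemma}

\begin{proof}
Assume at first only $Lt\le1/2$. The potential of $U$ has Hessian at least $1/2$, so its law satisfies the Poincar\'e inequality with constant $2$. Let $M=\sqrt t\,U\cdot\nabla V(Y)$. Integration by parts against the vector fields $U$ and $TU$ gives
\[
2\av T=d-\av M,\qquad \Var_QT=\av T-\tfrac12\Cov_Q(M,T).
\]
Since $|M|\le\sqrt{td\omega}\,|U|+Lt|U|^2$, the first identity yields $\av{|U|^2}\le Cd\omega$, and then $|\av M|\le C\sqrt t\,d\omega$. The Poincar\'e inequality gives $\Var_QT\le Cd\omega$ and $\Var_QM\le Ctd\omega$. Therefore $\Var_QT=\sigma^2(1+O(\sqrt t\,\omega))$. Tilting by $e^{sT}$ turns $Q_{x,t}$ into $Q_{x,t/(1-s)}$, and $T$ is $(1-s)^{-1}$ times the corresponding variable for that law. This proves (\ref{p3}).

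Next, $\rho_t(x)=\E e^{-V(x+\sqrt tG)}$ with $G$ standard Gaussian. Bounding $V(x+z)-V(x)-z\cdot\nabla V(x)$ by $\pm L|z|^2/2$ and integrating gives the bound on $V_t-V$. Differentiating gives the formula for $\nabla V_t$, and $\nabla^2V_t=\av{\nabla^2V(Y)}-\Cov_Q(\nabla V(Y))$. This covariance is at most $2L^2t$ by the Poincar\'e inequality. Finally, (\ref{p4}) follows from (\ref{W}), (\ref{p1}) and $\av{e^{-sT}}=(1+s)^{-d/2}\rho_{t/(1+s)}(x)/\rho_t(x)$.
\end{proof}

Let $N_x(r)=n\int_{|y-x|<r}\rho(y)dy$. On this ball $|V(y)-V(x)|\le r\sqrt{d\omega(x)}+Lr^2/2$, and its volume is $(2\pi er^2/d)^{d/2}e^{o(d)}$. So if $t\to0$ and $\ell>0$ is fixed, then uniformly for bounded $\omega(x)$,
\begin{equation}
\frac1d\log N_x(\sqrt{\ell td})=a+\frac12\log\ell-\frac{V(x)-S}d+o(1).
\label{ball}
\end{equation}

\subsection{The bias}

In the window of Theorem \ref{thm:lln}(ii) the bias is of order $\sqrt d$, while we need its variations to within $o(1)$. We therefore estimate its derivative, uniformly in $d$.

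\begin{lemma}\label{lem:bias}
One has $L^{-2}\le b\le C$ and, for $t\le1/(4L)$,
\begin{equation}
B'(t)=\tfrac14\,b\,d\,t\,\big(1+O(\sqrt t)\big),\qquad B(t)=\tfrac18\,b\,d\,t^2\big(1+O(\sqrt t)\big).
\end{equation}
For each $t_1>0$ there is $c>0$ such that $B(t)\ge cd$ for all $t\ge t_1$ and all large $d$.
\end{lemma}

\begin{proof}
Write $g_t=\nabla V_t$, $A_t=\nabla^2V_t$ and $F_t=\Delta\rho_t/\rho_t=|g_t|^2-\operatorname{div}g_t$. By (\ref{p2}), $\|A_t\|_{op}\le2L$. The heat equation and $\int\rho_tF_t=0$ give
\begin{equation}
B'(t)=-\frac12\int\rho F_t=\frac12\int(\rho_t-\rho)F_t=\frac14\int_0^t\Big(\int\rho_\tau F_\tau F_t\Big)d\tau .
\label{Bprime}
\end{equation}
Let $\nabla_\tau^*p=g_\tau\cdot p-\operatorname{div}p$ be the adjoint of the gradient in $L^2(\rho_\tau)$. For Lipschitz $C^1$ vector fields, two integrations by parts give the standard identity
\begin{equation}
\int\rho_\tau\,(\nabla_\tau^*p)(\nabla^*_\tau q)=\int\rho_\tau\,\big[\Tr(\nabla p\,\nabla q)+p\cdot A_\tau q\big].
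\label{boch}
\end{equation}
Now $F_\tau=\nabla^*_\tau g_\tau$ and $F_t=\nabla_\tau^*g_t+g_t\cdot(g_t-g_\tau)$. We use (\ref{boch}) on the first term and one integration by parts on the second, and obtain
\begin{equation}
\int\rho_\tau F_\tau F_t=\int\rho_\tau\big[\Tr(A_\tau A_t)+g_\tau\cdot A_t(2g_t-g_\tau)\big].
\label{FF}
\end{equation}
At $\tau=t=0$ this reads $bd=\E[\Tr A^2+g\cdot Ag]$, with $g=\nabla V(X)$ and $A=\nabla^2V(X)$. Hence $b\le C$. Also $2d=\int|x|^2\Delta\rho=\Cov(|X|^2,F_0)\le(4L^2d\cdot bd)^{1/2}$, so $b\ge L^{-2}$.

To compare (\ref{FF}) with $bd$, note that (A2) and H\"older's inequality give
\[
\|\nabla^2V(y)-\nabla^2V(x)\|_{HS}\le L|y-x|,\qquad |v\cdot(\nabla^2V(y)-\nabla^2V(x))v|\le L|y-x|\,\|v\|_4^2 .
\]
Realise $\rho_\tau$ as the law of $X_\tau=X+\sqrt\tau G$. For $r\le t$, the mean of $|Y-X|$ under $Q_{X_\tau,r}$ is at most $D=\sqrt t|G|+C\sqrt{td\,\omega(X_\tau)}$, and $\E D^2\le Ctd$. By (\ref{p2}), for $r\in\{\tau,t\}$,
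\begin{gather*}
|g_r(X_\tau)-g|\le LD,\qquad \|A_r(X_\tau)-A\|_{HS}\le LD+Ct\sqrt d,\\
|g\cdot(A_t(X_\tau)-A)g|\le LD\|g\|_4^2+Ct|g|^2 .
\end{gather*}
So the bracket in (\ref{FF}), evaluated at $X_\tau$, differs from $\Tr A^2+g\cdot Ag$ by at most
\[
CD\big(\sqrt d+|g|+D+\|g\|_4^2\big)+Ct\big(d+|g|^2\big).
\]
This has expectation $O(d\sqrt t)$, which proves the estimate of $B'$. That of $B$ follows, since $B(0+)=0$ by (\ref{p1}).

For the last claim, $X_t$ has Gaussian concentration with constant $L+t$. Hence $(\E|X_t|)^2-(\E|X|)^2\ge(d-1)t-L$. The variational formula for the relative entropy, tested on multiples of $|x|$, gives for $t\ge t_1$
\[
B(t)\ge\frac{(\E|X_t|-\E|X|)^2}{2(L+t)}\ge\frac{((d-1)t-L)^2}{8d(L+t)^2}\ge cd.\qedhere
\]
\end{proof}

\subsection{The Jensen gap near the critical bandwidth}

Differentiating $\log\rho_t$ in $t$ gives $\av T=d/2+tF_t/2$, so $\mu=V_t-tF_t/2-S-da$. We measure the distance to the transition by
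\begin{equation}
u=-\frac{\E\mu(X)}\sigma=\frac{da-B(t)-tB'(t)}\sigma ,
\label{u}
\end{equation}
where the second equality uses (\ref{Bprime}).

\begin{lemma}\label{lem:profile}
If $t\to0$, then $\mu(X)/\sigma+u-\xi_d\to0$ in $L^2$. Moreover $\max_iW_i\to0$ and $Z-\Phi(u-\xi_d)\to0$ in probability.
\end{lemma}

\begin{proof}
By Poincar\'e and Lemma \ref{lem:post}, $\Var(V_t-V)\le L\,\E|g_t-g_0|^2\le Ctd$. In $F_t=\nabla_0^*g_t+g_t\cdot(g_t-g_0)$, the first term has variance $O(d)$ by (\ref{boch}), and the second by Poincar\'e. So $\Var(\mu-V)\le Ctd$, which is the first claim.

As $\omega(X)$ is tight, we may now condition on points $x$ with $\omega(x)$ bounded. By (\ref{p3}), $k(s/\sigma)\to s^2/2$ for each real $s$. Thus $(\log W-\mu)/\sigma$ converges under $Q_x$ to a standard normal, and the distribution functions converge uniformly. It follows that $Q_x(W\le1)=\Phi(-\mu/\sigma)+o(1)$, and that $Q_x(|\log W|\le M)\to0$ for every $M$. By (\ref{W}),
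\[
\PP_x(\max_i W_i>\ve)\le\av{W^{-1};W>\ve}\to0,\qquad \Var_x\sum_iW_i1_{W_i\le1}\le\av{W;W\le1}\to0 .
\]
The truncated sum has mean $Q_x(W\le1)$, and the lemma follows.
\end{proof}

To take logarithms we must control the lower tail of $Z$. We first dispose of its far end.

\begin{lemma}\label{lem:trunc}
Let $a$ be bounded and $\log n=O(d^2)$. For every $\kappa>0$ there is $C_\kappa\ge1$ such that $\E(-\log Z-C_\kappa d)_+\le e^{-\kappa d}$ for large $d$.
\end{lemma}

\begin{proof}
Here $t\to0$ and $1/t\le e^{Cd}$. Let $r_1=\min_i|X-y_i|$. Since $V_t\ge\inf V$, (\ref{basic}) and (\ref{W}) give $-\log Z\le r_1^2/2t+Cd$. In particular $(\log Z)_-$ has $L^2$ norm at most $e^{Cd}$. By Cauchy--Schwarz it suffices to find, for any $\kappa'$, a constant $\ell$ with $\PP(r_1^2\ge\ell td)\le e^{-\kappa'd}$.

By (\ref{mgf}) we can choose $M$ with $\PP(V(X)-S>Md)\le e^{-2\kappa'd}$. Where $V(x)-S\le Md$, the function $\omega$ is bounded, and (\ref{ball}) gives $N_x(\sqrt{\ell td})\ge e^d$ for a large constant $\ell$. The ball then contains no data point with probability at most $\exp(-e^d)$.
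\end{proof}

\begin{proposition}\label{prop:window}
Let $t\to0$.
\begin{itemize}
\item[(a)] If $u\le0$, then $J\ge c\min(u^2,|u|\sqrt d)$.
\end{itemize}
Assume also that $a$ is bounded, $\log n=O(d^2)$ and $u=o(\sqrt d)$.
\begin{itemize}
\item[(b)] If $u\to v\in\mathbb R$ and $\xi_d\to\xi$ in law, then $J\to\Psi(v):=-\E\log\Phi(v-\xi)$.
\item[(c)] If $u\to-\infty$, then $J\sim u^2/2$, and $u^{-2}\log Z\to-1/2$ in probability.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Lower bounds.} For $0\le s\le1/2$, subadditivity of $z^{1-s}$ and (\ref{W}) give
\begin{equation}
\E_xZ^{1-s}\le\av{W^{-s}}=e^{-s\mu+k(s)} .
\label{frac}
\end{equation}
By Jensen's inequality and (\ref{p3}),
\[
J\ge(1-s)J\ge-s\sigma u-\tfrac12s^2\sigma^2\big(1+C(s+\sqrt t)\big).
\]
Taking $s=c\min(|u|/\sigma,1)$ proves (a). In case (c), taking $s=|u|/\sigma$ gives $J\ge(1-o(1))u^2/2$. With the same $s$, Lemma \ref{lem:profile} shows that $u^{-2}(-s\mu+k(s))\to-1/2$ in probability. Markov's inequality in (\ref{frac}) then gives
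\begin{equation}
\PP\big(-\log Z\le(\tfrac12-\ve)u^2\big)\to0\qquad\text{for every }\ve>0 .
\label{inprob}
\end{equation}

\emph{A moderate deviation bound.} Fix $\ve\in(0,1/2)$, and then a small $\delta\le\ve^2/(1+\ve)^2$. Let $\mathcal G$ be the set of $x$ with $\sqrt t\,\omega(x)\le\delta$ and $\mu(x)\le\delta d$. We claim that
\begin{equation}
Q_x(T-\av T\ge\lambda)\ge c_\ve\,e^{-(1+\ve)\lambda^2/d}\qquad(x\in\mathcal G,\ 0\le\lambda\le2\delta d).
\label{md}
\end{equation}
Indeed $k''=\frac d2(1+O(\delta))$ on $[0,10\delta]$, so some $s$ in this interval satisfies $k'(s)=\lambda+2\sqrt d$. Under the law tilted by $e^{sT}$, Chebyshev's inequality puts $T-\av T$ in $[\lambda,\lambda+4\sqrt d]$ with probability at least $3/4$. The left side of (\ref{md}) is therefore at least $\frac34\exp(k(s)-sk'(s)-2s\sqrt d)$. Here $sk'(s)-k(s)=(1+O(\delta))(\lambda+2\sqrt d)^2/d$ and $s\sqrt d\le C(1+\lambda/\sqrt d)$. This proves (\ref{md}) for small $\delta$.

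\emph{The lower tail of $Z$.} Let $x\in\mathcal G$, $0\le y\le\delta d$ and $\nu=(1+\ve)^2\mu_+^2/d$. By the choice of $\delta$, we have $(1+\ve)(\mu_++y)^2/d\le\nu+\ve y$ and $\nu\le\delta d/4$. Using independence, $1-e^{-z}\ge z/2$ on $[0,1]$, and then (\ref{W}) and (\ref{md}), we get
\begin{equation}
\PP_x(Z\le e^{-y})\le e\,\E_xe^{-e^yZ}\le\exp\big(1-\tfrac12e^yQ_x(W\le e^{-y})\big)\le\exp\big(1-\tfrac12c_\ve e^{(1-\ve)y-\nu}\big).
\label{tail}
\end{equation}

Let $\Omega=\{X\in\mathcal G,\ -\log Z\le\delta d\}$. We check that $\PP(\Omega^c)=o(1/d)$. The event $\sqrt t\,\omega(X)>\delta$ has exponentially small probability by (\ref{basic}) and (\ref{mgf}). The event $\mu(X)>\delta d$ implies $\mu/\sigma+u>\delta\sqrt d$. This has probability $o(1/d)$, because $(\mu/\sigma+u)^2$ is uniformly integrable by Lemma \ref{lem:profile}. The remaining event is covered by (\ref{tail}) with $y=\delta d$. Lemma \ref{lem:trunc} now gives $\E[(\log Z)_-;\Omega^c]\to0$. Therefore
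\begin{equation}
(\log Z)_-\le\frac{(1+\ve)^2}{2(1-\ve)}\Big(\frac{\mu(X)_+}\sigma\Big)^2+\eta+\eta',
\label{dom}
\end{equation}
where $\eta'\to0$ in $L^1$, and $\eta=(-\log Z-\nu/(1-\ve))_+1_\Omega$ is bounded in $L^2$ by (\ref{tail}).

\emph{Conclusion.} In case (b), (\ref{dom}) shows that $(\log Z)_-$ is uniformly integrable. So is $(\log Z)_+$, since $\E Z=1$. Lemma \ref{lem:profile} then gives $J\to\Psi(v)$. In case (c), letting $\ve\to0$ in (\ref{dom}) gives $J\le\E(\log Z)_-\le(1+o(1))u^2/2$. Together with the lower bound and (\ref{inprob}), this proves both assertions.
\end{proof}

\subsection{The Jensen gap above the critical bandwidth}\label{sec:exp}

Assume (A4) for a moment. By Jensen's inequality and (\ref{mgf}), $\Gamma\ge0$, and $\Gamma(s)\le Cs^2$ near $0$. So $I$ is finite and convex, $I(0)=0$, and $I(a)>0$ for $a>0$. It is thus a continuous increasing bijection of $[0,\infty)$. The quadratic upper bound on $V$ around a point where $V\le S$ gives $\Lambda_d(s)\ge-C-\frac12\log(1-s)$. Hence $\Gamma'$ takes every value in $(0,\infty)$.

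\begin{proposition}\label{prop:exp}
Let $t\to0$ and fix $a'>0$.
\begin{itemize}
\item[(a)] If $a=a'$ and $\log n=O(d^2)$, then $J\le e^{-cd}$. Under (A4), $J\le e^{-d(I(a')-o(1))}$.
\item[(b)] If $a\le a'$ and (A4) holds, then $J\ge e^{-d(I(a')+o(1))}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\iota=\log W+da$, and let $\mathbb Q$ be the joint law $\rho(x)dx\,Q_x(dy)$. By (\ref{basic}), the error in (\ref{p4}) is at most $Ct(Cd+V-S)$. So (\ref{mgf}) gives $\E_{\mathbb Q}e^{s\iota}\le e^{(Cs^2+o(1))d}$ for small $s>0$. Under (A4), the convex functions $\Lambda_d$ converge locally uniformly, and
\begin{equation}
\tfrac1d\log\E_{\mathbb Q}e^{s\iota}\to\Gamma(s)\qquad(0<s<1).
\label{GE}
\end{equation}
Since $\E Z=1$, we have $J=\E\psi(Z)$ with $\psi(z)=z-1-\log z\ge0$.

(a) Let $0<s<1$. For $z\ge1/2$ we have $\psi(z)\le|z-1|^{1+s}$, and for $z<1/2$ we have $\psi(z)\le-\log z$. So for all $z>0$,
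\[
\psi(z)\le4C_\kappa d\,|z-1|^{1+s}+(-\log z-C_\kappa d)_+ .
\]
The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum\zeta_i|^p\le2\sum\E|\zeta_i|^p$ for independent centred variables and $1\le p\le2$. It gives $\E_x|Z-1|^{1+s}\le8\av{W^s}$. By Lemma \ref{lem:trunc},
\[
J\le32\,C_\kappa d\,e^{-sda}\,\E_{\mathbb Q}e^{s\iota}+e^{-\kappa d}.
\]
We take $\kappa$ large and optimise over $s$.

(b) For $z\ge2$ we have $\psi(z)\ge z/7$. Hence
\[
7J\ge\E\sum_iW_i1_{W_i\ge2}=\mathbb Q(\iota\ge da+\log2).
\]
Let $a''>a'$, and choose $s$ with $\Gamma'(s)=a''$. By (\ref{GE}) and Chernoff's bound, $\iota/d\to a''$ in probability under $\mathbb Q$ tilted by $e^{s\iota}$. Undoing the tilt gives $7J\ge e^{-d(I(a'')+o(1))}$. Now let $a''\downarrow a'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:risk}}

Stars denote values at $h^*$. Put $t_0=h_0^2$ and $B_0=b\,d\,t_0^2/8=\theta\sigma/2$. Whenever $t\to0$, Lemma \ref{lem:bias} gives $B(t)\sim B_0e^{4a}$.

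The estimator with $n$ points is the average of the estimators built on its subsets of size $n'\le n$. By concavity of the logarithm, the risk is therefore nonincreasing in $n$, as in \cite{BGS}. We take $n'=\min(n,\lfloor e^{d^{3/2}}\rfloor)$ and the bandwidth with $a=1$ for this sample size. Proposition \ref{prop:exp}(a) gives
\begin{equation}
R^*\le Cd\,(n')^{-4/d}+e^{-cd}=o(d).
\label{apriori}
\end{equation}
Next, for any sequence of bandwidths,
\begin{equation}
R=o(d)\quad\Longrightarrow\quad t\to0\ \text{ and }\ \liminf a\ge0 .
\label{local}
\end{equation}
The first conclusion is the last claim of Lemma \ref{lem:bias}. For the second, $a\le-\ve$ would give $u\le-2\ve\sigma$ by (\ref{u}), and then $J\ge cd$ by Proposition \ref{prop:window}(a).

Let $\beta<\infty$ and $a_\beta=\frac12\log m(\beta)$. Then $B_0=e^{-(4\beta+o(1))d}$. By Proposition \ref{prop:exp}(a),
\begin{equation}
R\sim B_0e^{4a}\qquad\text{for every fixed }a>a_\beta .
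\label{above}
\end{equation}
Thus $(1-o(1))B_0e^{4a^*}\le R^*\le(1+o(1))B_0e^{4a_\beta}$, and $\limsup a^*\le a_\beta$. It remains to show that $\liminf a^*\ge a_\beta$. For $\beta=0$ this is (\ref{local}). For $\beta>0$, suppose that $a^*\le a'$ along a subsequence, with $0<a'<a_\beta$. Since $I(a')<4\beta$, Proposition \ref{prop:exp}(b) gives $R^*/B_0\to\infty$, a contradiction.

If $\beta=\infty$, monotonicity in $n$ and the finite case give $\frac1d\log R^*\to-\infty$. Proposition \ref{prop:exp}(b) then forces $a^*\to\infty$.

Finally, if $n^{4/d}/d\to\infty$, then $R^*\to0$ by (\ref{apriori}). Along a subsequence where $n^{4/d}/d$ is bounded, we have $\beta=0$, and $R^*\sim B_0$ stays away from zero. \qed

\subsection{Proof of Theorem \ref{thm:lln}}

We argue along subsequences. If $\log n\ge cd^2$, then $\theta\to0$ and $\E\psi(Z^*)\le R^*\to0$, so $Z^*\to1$. We may therefore assume $\log n=o(d^2)$, in which case $a^*\to0$.

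For any sequence with $a\to0$, Lemma \ref{lem:bias} and (\ref{u}) give
\[
B(t)-B(t_0)=2\sigma a\,\theta\,(1+o(1)),\qquad u=2\sigma a-\tfrac32\theta\,(1+o(1)).
\]
As $\theta=o(\sqrt d)$, we have $u=o(\sqrt d)$, and Proposition \ref{prop:window} applies. Subtracting from $R$ a quantity independent of $h$, we obtain
\begin{equation}
\widetilde R:=R-B(t_0)-\tfrac32\theta^2=\theta u+J+o(\theta|u|+\theta^2).
\label{red}
\end{equation}

Suppose that $\theta\to\infty$. The choice $2\sigma a=\theta/2$ has $u\sim-\theta$, and hence $\widetilde R\sim-\theta^2/2$. At the optimum, (\ref{red}) and $J\ge0$ then force $u^*\to-\infty$. So $J^*\sim(u^*)^2/2$, and comparing the two values of $\widetilde R$ gives $(u^*+\theta)^2=o((u^*)^2+\theta^2)$. Thus $u^*\sim-\theta$, and Proposition \ref{prop:window}(c) proves (i).

Suppose now that $\theta\to\theta_\infty\in[0,\infty)$ and, by tightness, that $\xi_d\to\xi$ in law. The choice $2\sigma a=v+\frac32\theta$ gives $\widetilde R\to\theta_\infty v+\Psi(v)$. Hence
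\[
\limsup\widetilde R^*\le\inf_v\,[\theta_\infty v+\Psi(v)].
\]
By Proposition \ref{prop:window}(a), $u^*$ is bounded below. By part (b), each of its finite limit points minimises $\theta_\infty v+\Psi(v)$. Now $-\Psi'(v)=\E(\phi/\Phi)(v-\xi)$ decreases strictly and continuously from $\infty$ to $0$. If $\theta_\infty>0$, then $u^*$ is bounded above because $J\ge0$, so it converges to the solution of (\ref{ustar}). If $\theta_\infty=0$, there is no minimiser, so $u^*\to\infty$. Lemma \ref{lem:profile} gives (ii) and (iii). The last assertion follows by passing to subsequences. \qed

\subsection{Proof of Theorem \ref{thm:clt} and of its corollaries}

Theorem \ref{thm:clt} follows from Theorem \ref{thm:risk}, the convergence of types theorem, and the next lemma. The lemma is the counterpart, for $t\to0$, of the limit theorems of \cite{BKL,BBM}.

\begin{lemma}\label{lem:stable}
Let $t\to0$, and condition on a typical $x$. If $e^{2a}\to m\in(0,2)$, there are $w_d>0$ and $c_d$ such that $(Z-c_d)/w_d$ converges in law to an $m$-stable law, and the points $W_i/w_d$ converge to a Poisson process of intensity $mv^{-m-1}dv$. If $\liminf e^{2a}>2$, then $(Z-1)/\sqrt{\Var_xZ}$ converges in law to $\mathcal N(0,1)$.
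\end{lemma}

\begin{proof}
By (\ref{basic}), $\omega(x)$ is bounded. In the first case define $r_d$ by $N_x(r_d)=1$, and let $w_d$ be the weight of a point at distance $r_d$ from $x$. By (\ref{ball}), $td/r_d^2\to m$. We have
\[
H(v):=n\,\PP_x(W_1>vw_d)=N_x(r),\qquad r^2=(r_d^2-2t\log v)_+ .
\]
Differentiating $N_x(r)=nr^d\int_{|z|<1}e^{-V(x+rz)}dz$ gives, for $r>0$,
\[
-\frac{vH'(v)}{H(v)}=\frac t{r^2}\,\big(d+O(r\sqrt d+r^2)\big).
\]
This tends to $m$ locally uniformly in $v$, so $H(v)\to v^{-m}$. The Poisson limit follows. The same expression is at most $m+o(1)$ uniformly for $r\ge r_d$. So $H(v)\le v^{-m'}$ on $(0,1]$ for some $m'<2$, and
\[
n\,\E_x[(W_1/w_d)^2;W_1\le\ve w_d]\le\int_0^\ve2vH(v)\,dv\le C\ve^{2-m'} .
\]
Convergence of the tails and negligibility of the truncated second moments are the classical conditions for the centred row sums of a null array to converge to the infinitely divisible law with these tails and no Gaussian part \cite{GK}.

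In the second case we use Lyapunov's criterion with exponent $2+\ve$. We have $\Var_xZ=\av W-1/n$. By (\ref{p4}), $n\av W=t^{-d/2}e^{O(d)}\to\infty$, so $\Var_xZ\sim\av W$. The Lyapunov ratio is thus at most $C\av{W^{1+\ve}}/\av W^{1+\ve/2}$. By (\ref{p4}) this equals
\[
\exp\Big(d\,\big[\tfrac\ve4(\log2-2a)+O(\ve^2)+o(1)\big]\Big),
\]
with errors uniform in $a$. It tends to zero for small $\ve$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:price}]
Suppose that along a subsequence $R/R^*$ has a limit smaller than $4/m(\beta)^2$. By (\ref{apriori}) and (\ref{local}), $t\to0$ and $\liminf a\ge0$. Since $R\ge(1-o(1))B_0e^{4a}$, we also have $\limsup e^{2a}<2$. Along a further subsequence, Lemma \ref{lem:stable} gives a non-Gaussian stable limit, which contradicts the convergence of types theorem. Conversely, for $e^{2a}=2+\ve$ the CLT holds, and $R/R^*\to(2+\ve)^2/m(\beta)^2$ by (\ref{above}).
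\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cond}]
We may assume that either $\log n=o(d^2)$ or $\theta\to0$. In the first case Lemma \ref{lem:stable} applies with $m=1$. The rescaled largest weight is then tight, while the points of the limiting Poisson process have an infinite sum. So $\max_iW_i/Z\to0$. In the second case $Z^*\to1$, and $\max_iW_i\to0$ by Lemma \ref{lem:profile}.
\end{proof}

\section{Analysis of the Gaussian example}

\subsection{Proof of Proposition \ref{prop:gauss}}
The entropy is $S=\frac12\log\det(2\pi e\Sigma)$. The function $\Delta\rho/\rho=x\cdot\Sigma^{-2}x-\Tr\Sigma^{-1}$ has variance $2\Tr\Sigma^{-2}$. The variable $V(X)-S$ has the law of $(\chi^2_d-d)/2$. Hence $\xi$ is standard normal, $\Lambda(s)=-\frac12(s+\log(1-s))$, and $\Gamma(s)=-\frac12\log(1-s^2)$.

The supremum defining $I(a)$ is attained where $s/(1-s^2)=a$. With $q=\sqrt{1+4a^2}$, this gives $sa=(q-1)/2$ and $1-s^2=2/(1+q)$. So $2I(a)=q-1-\log\frac{1+q}2$, which is (\ref{mgauss}). For $m=2$ one has $q=1.21673\ldots$ and $\beta_c=0.01423\ldots$ \qed

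\subsection{Proof of Proposition \ref{prop:scott}}
Here $t\to0$ and $a=4\log n/(d(d+4))$. By Lemma \ref{lem:profile}, $Z\to1$ if and only if $u\to\infty$. By (\ref{u}) and Lemma \ref{lem:bias}, $u=2\sigma a-\frac32\sigma t^2(1+o(1))$. The first term diverges exactly when $(\log n)/d^{3/2}\to\infty$, and in that case $\sigma t^2\to0$. Finally $e^{2a}\to e^{8\beta}$, and Lemma \ref{lem:stable} gives the statement on the CLT. \qed

\begin{thebibliography}{99}
\small
\bibitem{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{PTM} M. Bastani Parizi, E. Telatar and N. Merhav. Exact random coding secrecy exponents for the wiretap channel. \emph{IEEE Trans. Inform. Theory} 63, 2017.
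\bibitem{BBM} G. Ben Arous, L. Bogachev and S. Molchanov. Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields} 132, 2005.
\bibitem{BM} G. Biroli and M. M\'ezard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.
\bibitem{BKL} A. Bovier, I. Kurkova and M. L\"owe. Fluctuations of the free energy in the REM and the $p$-spin SK models. \emph{Ann. Probab.} 30, 2002.
\bibitem{BGS} Y. Burda, R. Grosse and R. Salakhutdinov. Importance weighted autoencoders. \emph{ICLR}, 2016.
\bibitem{CD} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem{CM} M. Cranston and S. Molchanov. Limit laws for sums of products of exponentials of iid random variables. \emph{Israel J. Math.} 148, 2005.
\bibitem{DBSD} K. Daudel, J. Benton, Y. Shi and A. Doucet. Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. arXiv:2210.06226, 2022.
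\bibitem{Derrida} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 1981.
\bibitem{FMW} M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}, Birkh\"auser, 2016.
\bibitem{GK} B. V. Gnedenko and A. N. Kolmogorov. \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley, 1954.
\bibitem{Hall} P. Hall. On Kullback--Leibler loss and density estimation. \emph{Ann. Statist.} 15, 1491--1519, 1987.
\bibitem{Hayashi} M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Trans. Inform. Theory} 52, 2006.
\bibitem{McD} D. J. McDonald. Minimax density estimation for growing dimension. \emph{AISTATS}, 2017. arXiv:1702.08895.
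\bibitem{MG} C. Merger and S. Goldt. Local coverage governs memorization in diffusion models. arXiv:2606.14390, 2026.
\bibitem{Scott} D. W. Scott. \emph{Multivariate Density Estimation}. Wiley, 1992.
\bibitem{Yassaee} M. H. Yassaee. Almost exact analysis of soft covering lemma via large deviation. arXiv:1902.07956, 2019.
\bibitem{ZP} J. A. Zavatone-Veth and C. Pehlevan. Nadaraya--Watson kernel smoothing as a random energy model. arXiv:2408.03769, 2024.
\end{thebibliography}

\end{document}
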